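# A Sparse Revision Approach to Compiling the Lexicographical System

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we compile the lexicographical system by a randomized method called *sparse revision* (SR). Like Disjunctive Maxi-Adjustment (DMA) and the cardinality-maximizing revision approach (CMR) of Qi, Liu and Bell, it replaces each stratum by disjunctions of its own formulae. Given a consistent sure formula and a base with $m$ formulae and $L$ preferred subbases, SR produces at most $(2+4\ln m)\,mL$ disjunctions in expectation. In contrast, DMA and CMR can both produce $2^{m/4}$ or more when $L=m/2$. On every run, the output of SR has exactly the lexicographical consequences, and it has no more disjunctions than either earlier method, all counted without semantic simplification. With an NP oracle, SR takes polynomial time per disjunction. Among compilations into disjunctions, the worst-case bound is optimal up to a factor $O(\log m)$ for $2\le L\le m$, and up to a factor $O(\log m\log L)$ for $2\le L\le 2^{m/2}$. For penalty logic with positive integer weights we obtain the expected bound $4m^2L$.

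## 1 Introduction

When prioritized beliefs contradict each other, a natural policy is to keep as many beliefs of the first rank as possible, then as many of the second rank, and so on. This is the lexicographical system (Benferhat et al. 1993, Lehmann 1995). Its inference problem is $\Delta_2^p$-complete (Cayrol et al. 1998), so it is useful to compute once a classical knowledge base with the same consequences.

Benferhat et al. (2004) showed that such a base can be obtained by weakening conflicting formulae into disjunctions, a method known as *Disjunctive Maxi-Adjustment* (DMA). Qi, Liu and Bell (2005) used *cardinality-maximizing revision* (CMR) instead, and their main theorem states that CMR also compiles the lexicographical system. They asked whether CMR yields fewer formulae than DMA in general. These two methods are the closest earlier work. Both keep the vocabulary, and both turn clauses into clauses. However, their output can be exponentially large even when few subbases are preferred.

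Other compilations give up this form. Darwiche and Marquis (2004) and Yahi and Benferhat (2009) use auxiliary atoms and aim at tractable inference, the latter by means of cardinality constraints. One can also get an equivalent formula of polynomial size by substituting each stratum into a threshold formula of Valiant (1984). That formula is nested, and its usual conversion into clauses again requires new atoms. For compilation into disjunctions of the given formulae, we know of no earlier bound that is polynomial in the number $m$ of formulae and the number $L$ of preferred subbases.

In this paper, we prove a bound that is linear in $L$. Our *sparse revision* approach (SR) looks for an interpretation that ought to be excluded, forms a disjunction of formulae that it falsifies, and shortens this disjunction in random order. For a consistent sure formula, SR retains the equivalence proved by Qi et al. and adds three guarantees. It never produces more disjunctions than CMR or DMA, when they are counted without semantic simplification. It produces $O(mL\log m)$ of them in expectation. It needs only polynomial time per disjunction with an NP oracle. We also show that the size bound is optimal for this form of compilation up to factors logarithmic in $m$ and $L$, when $2\le L\le2^{m/2}$. The same examples answer the question of Qi et al. in the negative.

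The ingredients have precedents. Shrinking counterexamples is the standard way to learn monotone formulae (Angluin 1988). Counting by random orders goes back to Lubell (1966), and passing from a fractional cover to a cover with a logarithmic loss is classical (Lovász 1975). Our contribution is a weighting of small total weight that dominates the outcome of random shrinking for all counterexamples at once, together with an analysis that allows the counterexamples to be chosen adversarially.

Section 2 fixes the notation. Sections 3 and 4 determine the sizes of the CMR and DMA bases. Section 5 introduces and analyses the new weakening procedure. Section 6 applies it to the lexicographical system and to penalty logic, and Section 7 concludes.

## 2 Stratified Knowledge Bases

We work in propositional logic over finitely many atoms, and $Mod(\cdot)$ denotes the set of models. Let $K=(S_1,\dots,S_n)$ be a stratified knowledge base with finite nonempty strata, $S_1$ being the most reliable. Put $m_i=|S_i|$ and $m=\sum_i m_i$. The sure formula $\phi$ is always assumed consistent. The strata need not be.

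A subbase $(A_1,\dots,A_n)$, with $A_i\subseteq S_i$, is *preferred* if it is consistent with $\phi$ and $(|A_1|,\dots,|A_n|)$ is lexicographically greatest among such subbases. Let $L$ be the number of preferred subbases. We write $K_\phi\vdash_{Lex}\psi$ if each of them, together with $\phi$, entails $\psi$.

Let $V_i(\omega)$ be the set of formulae of $S_i$ that are false in the interpretation $\omega$. Starting from $M_0=Mod(\phi)$, define
$$r_i=\min_{\omega\in M_{i-1}}|V_i(\omega)|,\qquad M_i=\{\omega\in M_{i-1}:|V_i(\omega)|=r_i\},\qquad s_i=m_i-r_i .$$
The following description is standard.

**Lemma 1** *The preferred subbases are the subbases $(S_i\setminus V_i(\omega))_{i\le n}$ with $\omega\in M_n$. Moreover, $K_\phi\vdash_{Lex}\psi$ iff $M_n\subseteq Mod(\psi)$.*

**Proof:** If $\omega$ satisfies $\phi$ and a subbase $A$, then $A_i\subseteq S_i\setminus V_i(\omega)$ for all $i$. If $A$ is preferred, all these inclusions must be equalities. Among the models of $\phi$, the vector $(|V_i(\omega)|)_{i\le n}$ is lexicographically least exactly on $M_n$. This gives the first claim. It also shows that $M_n$ consists of the models of $\phi$ that satisfy some preferred subbase, which gives the second. ∎

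Two families of $r_i$-element sets will be important:
$$\mathcal B_i=\{V_i(\omega):\omega\in M_i\},\qquad \mathcal B_i^*=\{V_i(\omega):\omega\in M_n\}.$$
Put $L_i=|\mathcal B_i^*|$. Then $\mathcal B_i^*\subseteq\mathcal B_i$, and $L_i\le L$ by Lemma 1.

**Example 1** Let $\phi=\bigwedge_{j\le h}(\neg a_j\vee\neg b_j)$, $S_1=\{a_j,b_j:j\le h\}$ and $S_2=\{\neg b_j:j\le h\}$. Then $|\mathcal B_1|=2^h$, whereas $L_1=L=1$.

**Definition 1** *A* disjunctive compilation *of $K_\phi$ is a set $D$ of disjunctions of formulae of $K$ such that $Mod(\{\phi\}\cup D)=M_n$.*

We identify a disjunction with its set of disjuncts, and an unchanged formula counts as a singleton. Size means the number of these sets. No semantic simplification, such as the removal of tautologies, is applied to any of the methods.

## 3 Cardinality-Maximizing Revision (CMR)

CMR starts from $KB=\{\phi\}$ and treats the strata in order, using a variant of cardinality-maximizing base revision (Nebel 1998). At step $i$ it takes the largest subsets of $S_i$ that are consistent with $KB$. It forms all disjunctions that choose one formula from each of them, and adds the unsubsumed ones to $KB$. This is the reduced form $K_{CM}$ of Qi et al. (2005). Let $cmr_i$ be the number of disjunctions added.

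**Definition 2** *Let $\mathcal B$ be a nonempty family of subsets of $S$. A set $T\subseteq S$ is* safe *for $\mathcal B$ if no member of $\mathcal B$ contains it. Otherwise it is* unsafe.

The empty set is unsafe, and supersets of safe sets are safe.

**Proposition 1** *After step $i$ of CMR we have $Mod(KB)=M_i$. The disjunctions added at this step are the inclusion-minimal safe sets for $\mathcal B_i$.*

**Proof:** By induction, $Mod(KB)=M_{i-1}$ before the step. So the largest subsets of $S_i$ consistent with $KB$ are the sets $S_i\setminus B$ with $B\in\mathcal B_i$. The unsubsumed disjunctions are the minimal sets meeting all of these, that is, the minimal safe sets. By distributivity, they hold exactly when some $S_i\setminus B$ holds. Within $M_{i-1}$ this condition defines $M_i$. ∎

Lemma 2 of Qi et al. describes the output of CMR in terms of $\mathcal B_i^*$. By Example 1 this family can differ from $\mathcal B_i$, so we do not use that lemma. Their equivalence theorem follows from Lemma 1 and Proposition 1.

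## 4 Disjunctive Maxi-Adjustment (DMA)

DMA also starts from $KB=\{\phi\}$. A *conflict* is a minimal inconsistent set of formulae. At step $i$, let $C_i$ consist of the members of $S_i$ that lie in some conflict of $KB\cup S_i$. Let $d_k(C_i)$ be the set of all disjunctions of $k$ distinct members of $C_i$, which is empty if $k>|C_i|$. DMA adds $S_i\setminus C_i$, and then adds $d_k(C_i)$ for the least $k\ge2$ that preserves consistency. Let $dma_i$ be the number of formulae added.

**Proposition 2** *After step $i$ of DMA we have $Mod(KB)=M_i$. Every member of $\mathcal B_i$ is contained in $C_i$, and*
$$dma_i=|S_i\setminus C_i|+\binom{|C_i|}{r_i+1}.$$

**Proof:** By induction, $Mod(KB)=M_{i-1}$ before the step. If $r_i=0$, then $C_i=\emptyset$ and all claims are immediate. Otherwise let $x\in B\in\mathcal B_i$. The set $KB\cup(S_i\setminus B)$ is consistent, and adding $x$ makes it inconsistent by the minimality of $r_i$. So $x$ lies in a conflict, which proves $B\subseteq C_i$.

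The formulae of $(S_i\setminus C_i)\cup d_k(C_i)$ hold in $\omega$ iff $V_i(\omega)\subseteq C_i$ and $|V_i(\omega)|<k$. Hence DMA selects $k=r_i+1$, and the remaining models are those of $M_i$. ∎

## 5 Sparse Revision Approach to Handling Inconsistency

In this section we weaken a single set $S$ of $m\ge1$ formulae. To cover both applications, each $x\in S$ has a positive integer weight $c(x)$, and $c(X)=\sum_{x\in X}c(x)$. For the lexicographical system all weights will be $1$.

Let $V(\omega)$ be the set of members of $S$ that are false in $\omega$. We are given sets of interpretations $\emptyset\ne M\subseteq\Gamma$ and an integer $r$ such that $c(V(\omega))=r$ for all $\omega\in M$. The aim is to keep all of $M$ and to exclude every $\omega\in\Gamma$ with $c(V(\omega))>r$. Put
$$\mathcal B=\{V(\omega):\omega\in M\},\qquad F=|\mathcal B|.$$
Safety refers to $\mathcal B$, so a set is safe iff its disjunction holds throughout $M$.

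Let $\mathcal W$ be the family of inclusion-minimal subsets of $S$ of weight greater than $r$. All its members are safe. For unit weights they are the sets of size $r+1$.

A *random order* of a set is obtained by drawing its elements without replacement, each time with probabilities proportional to the weights. For unit weights this is a uniformly random order.

**Algorithm 1:** Weaken$(S,c,r,\Gamma,M)$

Input: $S,c,r,\Gamma,M$ as above;

Result: a set $D$ of disjunctions of formulae of $S$

```
begin
  D ← ∅;
  for each x ∈ S do
      if {x} is safe then insert {x} into D;
  while some ω ∈ Γ satisfies D and has c(V(ω)) > r do
      choose such an ω, and a minimal W ⊆ V(ω) with c(W) > r;
      draw a random order w_1, ..., w_l of W;
      T ← W;
      for h = l down to 1 do
          if T \ {w_h} is safe then T ← T \ {w_h};
      insert T into D;
  return D
end
```

An iteration of the while loop is called a *round*. The choices of $\omega$ and $W$ are arbitrary and may depend on the whole past. Each order is drawn with fresh randomness after $W$ has been chosen.

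**Lemma 2** *Every run of Algorithm 1 terminates and has the following properties.*

*(a) The inserted sets are distinct minimal safe sets.*

*(b) Every $\omega\in M$ satisfies $D$, and every $\omega\in\Gamma$ that satisfies $D$ has $c(V(\omega))\le r$.*

*(c) If all weights are $1$ and $\bigcup\mathcal B\subseteq C\subseteq S$, then $|D|\le|S\setminus C|+\binom{|C|}{r+1}$.*

**Proof:** Since $\omega$ satisfies $D$, the chosen $W$ contains no member of $D$. At the end of the round it contains one. So neither $W$ nor $T$ is ever repeated, and the run terminates. The set $T$ stays safe during a round. An element that cannot be deleted at its turn cannot be deleted from any subset of the current $T$ either, so the final $T$ is minimal. This proves (a). Part (b) follows from safety and the stopping condition.

For (c), let $U=\bigcup\mathcal B$. The initial singletons are those of $S\setminus U$. Every later $\omega$ satisfies them, so the rounds use distinct $(r+1)$-subsets of $U$. Fix $B\in\mathcal B$. The sets $B\cup\{x\}$ with $x\in C\setminus U$ are distinct $(r+1)$-subsets of $C$, and none is contained in $U$. Thus the number of rounds plus $|C\setminus U|$ is at most $\binom{|C|}{r+1}$. Adding the $|S\setminus C|$ remaining singletons gives (c). ∎

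To bound the number of rounds, we attach a short record to each of them.

**Definition 3** *A* trace *is a sequence $\sigma=(y_1,\dots,y_j;x)$ of distinct members of $S$, with $j\ge0$, such that*

- *$\{y_1,\dots,y_j\}$ is unsafe;*
- *$\{y_1,\dots,y_j,x\}$ is safe;*
- *$\{y_1,\dots,y_h,x\}$ is unsafe for all $0\le h<j$.*

*We write $\sigma\subseteq W$ if all entries of $\sigma$ belong to $W$.*

Consider an order $w_1,\dots,w_l$ of some $W\in\mathcal W$. Let $k\ge1$ be least such that $\{w_1,\dots,w_k\}$ is safe, and put $x=w_k$. Let $j\le k-1$ be least such that $\{w_1,\dots,w_j,x\}$ is safe. Then $(w_1,\dots,w_j;x)$ is a trace, which we call the trace of the order.

On this order, Algorithm 1 deletes $w_l,\dots,w_{k+1}$, keeps $w_k$, and deletes $w_{k-1},\dots,w_{j+1}$. So the inserted set consists of entries of the trace. It follows that

$$\text{the set } W \text{ chosen in a round contains no trace of an earlier round.}\tag{1}$$

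Let $p_W(\sigma)$ be the probability that a random order of $W$ has trace $\sigma$. For a sequence $y=(y_1,\dots,y_j)$ of distinct members of a set $X$, the probability that a random order of $X$ begins with $y$ is
$$P_X(y)=\prod_{h=1}^{j}\frac{c(y_h)}{c(X)-c(y_1)-\dots-c(y_{h-1})}.$$
We give each trace the weight
$$\mu(y;x)=\sum_{B\in\mathcal B,\ y\subseteq B}P_B(y).$$
This is positive, because the entries of $y$ form an unsafe set.

Finally, for $W\in\mathcal W$ put $g(W)=\min_{B\in\mathcal B}|W\setminus B|$ if all weights are $1$, and $g(W)=1$ otherwise. In both cases $g(W)\ge1$. The next lemma shows that $\mu$, which does not depend on $W$, has a small total and dominates every $p_W$.

**Lemma 3** *(a) The total weight $G=\sum_\sigma\mu(\sigma)$ equals $\sum_{B\in\mathcal B}|S\setminus B|$.*

*(b) For every $W\in\mathcal W$ and every trace $\sigma$, we have $p_W(\sigma)\le\mu(\sigma)/g(W)$.*

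**Proof:** (a) If $(y;x)$ is a trace and $y\subseteq B\in\mathcal B$, then $x\notin B$ by safety. Therefore
$$G=\sum_{B\in\mathcal B}\ \sum_{x\in S\setminus B}\ \sum_{\substack{y\subseteq B\\ (y;x)\text{ a trace}}}P_B(y).$$
Fix $B$ and $x\notin B$. Every prefix of an order of $B$ is unsafe, while $B\cup\{x\}$ is safe. So each order of $B$ has exactly one prefix $y$ for which $(y;x)$ is a trace, namely the shortest one that becomes safe when $x$ is added. The innermost sum is therefore $1$.

(b) Let $\sigma=(y;x)$. We may assume $\sigma\subseteq W$, since otherwise $p_W(\sigma)=0$. For each $B\in\mathcal B$ containing $y$ we have $c(W)>r=c(B)$, and hence $P_W(y)\le P_B(y)$. At least one such $B$ exists, so $p_W(\sigma)\le P_W(y)\le\mu(\sigma)$. This settles the case where some weight differs from $1$.

Now let all weights be $1$, and suppose that an order of $W$ has trace $\sigma$. The elements before $x$ form an unsafe set, so they all lie in some $B\in\mathcal B$. This $B$ contains $y$ and therefore does not contain $x$. Thus the order begins with $y$, and $x$ is the first of the elements of $W\setminus B$.

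For a fixed $B\supseteq y$, these two events together have probability $P_W(y)/|W\setminus B|$. Indeed, the prefix $y$ avoids $W\setminus B$, and given this prefix the remaining elements are in uniformly random order. A union bound gives
$$p_W(\sigma)\le\sum_{B\in\mathcal B,\ y\subseteq B}\frac{P_W(y)}{|W\setminus B|}\le\frac{\mu(\sigma)}{g(W)}.\qquad ∎$$

**Lemma 4** *Let $R$ be the number of rounds, let $\lambda\ge0$, and put $Q=\sum_{W\in\mathcal W}e^{-\lambda g(W)}$. Then*
$$\mathbb E R\le 2\lambda G+\sqrt{2GQ}.$$

**Proof:** Let $W_t$ be the set chosen in round $t$. These sets are distinct, so $R\le|\mathcal W|$. For $t\ge0$ define
$$\tau_t(\sigma)=\sum_{u\le\min(t,R)}p_{W_u}(\sigma),\qquad a_t(W)=\sum_{\sigma\subseteq W}\tau_t(\sigma),\qquad \Psi_t=\sum_\sigma\frac{\tau_t(\sigma)^2}{\mu(\sigma)}.$$
Each $p_W$ is a probability distribution, so $\sum_\sigma\tau_R(\sigma)=R$. By the Cauchy–Schwarz inequality,
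$$R^2\le G\,\Psi_R.\tag{2}$$

We first control the value of $a_t(W)$ at the moment when $W$ is chosen. Fix $W\in\mathcal W$. Put $Z(W)=e^{a_{t-1}(W)}$ if $W=W_t$ for some $t$, and $Z(W)=0$ if $W$ is never chosen. Put $X_t=e^{a_t(W)}$ if $W$ contains no trace drawn up to round $t$, and $X_t=0$ otherwise.

Let the history at time $t$ consist of the first $t$ rounds together with the choice of $W_{t+1}$, or the fact that the run has stopped. If the run continues, the next trace lies in $W$ with conditional probability
$$\pi=\sum_{\sigma\subseteq W}p_{W_{t+1}}(\sigma)=a_{t+1}(W)-a_t(W).$$
The conditional expectation of $X_{t+1}$ is then $X_t(1-\pi)e^{\pi}\le X_t$. If the run has stopped, $X_{t+1}=X_t$. So $(X_t)$ is a nonnegative supermartingale with $X_0=1$.

Stop it at the time $t$ for which $W_{t+1}=W$, or at time $|\mathcal W|$ if there is no such $t$. This is a bounded stopping time, and by (1) the stopped value is at least $Z(W)$. Optional stopping gives
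$$\mathbb E Z(W)\le1.\tag{3}$$

Next we bound the growth of $\Psi$. In round $t$, write $p=p_{W_t}$, $g=g(W_t)$ and $a=a_{t-1}(W_t)$. By Lemma 3(b),
$$\Psi_t-\Psi_{t-1}=\sum_{\sigma\subseteq W_t}\bigl(2\tau_{t-1}(\sigma)+p(\sigma)\bigr)\frac{p(\sigma)}{\mu(\sigma)}\le\frac{2a+1}{g}.$$
The inequality $1+z\le e^z$ with $z=a-\lambda g$ gives $a+1\le\lambda g+e^{a-\lambda g}$. Since $g\ge1$, we obtain
$$\Psi_t-\Psi_{t-1}\le2\lambda+2Z(W_t)e^{-\lambda g(W_t)}.$$
No set is chosen twice, so summing over the rounds yields
$$\Psi_R\le 2\lambda R+2\sum_{W\in\mathcal W}Z(W)e^{-\lambda g(W)}.$$
By (2) and (3),
$$(\mathbb ER)^2\le\mathbb E(R^2)\le2\lambda G\,\mathbb ER+2GQ .$$
Solving this quadratic inequality proves the lemma. ∎

Lemmas 3 and 4 give the size of the result.

**Proposition 3** *For arbitrary positive integer weights, $\mathbb E|D|\le4m^2F$. If all weights are $1$ and $s=m-r$, then*
$$\mathbb E|D|\le(2+4\ln m)\,sF.$$

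**Proof:** In general $G\le mF$, and $\lambda=m\ln2$ gives $Q\le1$. There are at most $m$ initial singletons. Hence
$$\mathbb E|D|\le m+(2\ln2)m^2F+\sqrt{2mF}\le4m^2F.$$

Now let all weights be $1$. There are at most $s$ initial singletons. If $r=0$ or $s=0$, no round takes place and we are done. So assume $r,s\ge1$.

A set $W\in\mathcal W$ with $g(W)=d$ is obtained from some $B\in\mathcal B$ by adding $d$ elements and removing $d-1$. The number of such sets is at most
$$F\binom sd\binom r{d-1}\le F(rs)^d\le F(m^2/4)^d .$$
Taking $\lambda=2\ln m$ gives $Q\le F\sum_{d\ge1}4^{-d}=F/3$. Also $G=sF$ by Lemma 3(a). Therefore
$$\mathbb E|D|\le s+4sF\ln m+F\sqrt{2s/3}\le(2+4\ln m)\,sF.\qquad ∎$$

We turn to complexity, counting the draw of a uniform integer from a given range as one step. Suppose that membership in $M$ and in $\Gamma$ can be tested in polynomial time. A set $T$ is unsafe iff some $\omega\in M$ falsifies all its members, which is one NP query. The loop condition is also an NP query, and a witness is found with one further query per atom. So each insertion, and the final test, takes polynomial time with an NP oracle. The algorithm does not list $\mathcal B$ and does not compute the sets $C_i$ used by DMA.

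## 6 Two Particular Cases

### 6.1 Case 1: The lexicographical system

We return to the notation of Section 2. All weights are $1$.

**Algorithm 2:** SR$(K,\phi)$

Input: a stratified knowledge base $K=(S_1,\dots,S_n)$; a consistent formula $\phi$;

Result: a classical knowledge base $\delta_{SR}(K_\phi)$

```
begin
  compute r_1, ..., r_n in turn by binary search;
  for i = 1 to n do
      run Weaken(S_i, 1, r_i, M_{i-1}, M_i) and
          Weaken(S_i, 1, r_i, M_{i-1}, M_n) in alternating turns,
          where in each turn a run inserts one set or returns;
      D_i ← the result of the run that returns first;
  return {φ} ∪ D_1 ∪ ... ∪ D_n
end
```

The first run selects some of the disjunctions of CMR. The second looks ahead, and protects only the interpretations that survive all strata. We can now state the main result.

**Theorem 1** *Let $\phi$ be consistent, and let $K$ be a stratified knowledge base with $m$ formulae and $L$ preferred subbases. Sizes are counted as in Section 2.*

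*(a) On every run of SR, and for every formula $\psi$,*
$$K_\phi\vdash_{Lex}\psi\quad\text{iff}\quad\delta_{SR}(K_\phi)\vdash\psi .$$

*(b) On every run, $|D_i|\le\min(cmr_i,dma_i)$ for each $i$.*

*(c) For each $i$, $\mathbb E|D_i|\le(2+4\ln m_i)\,s_iL_i$. In particular,*
$$\mathbb E\sum_i|D_i|\le(2+4\ln m)\,mL .$$

*(d) With an NP oracle, the running time is at most $1+\sum_i|D_i|$ times a fixed polynomial in the length of the input.*

**Proof:** (a) Whichever run supplies $D_i$, Lemma 2(b) and the definition of $r_i$ give
$$M_n\subseteq M_{i-1}\cap Mod(D_i)\subseteq M_i .$$
By induction, $M_n\subseteq Mod(\{\phi\}\cup D_1\cup\dots\cup D_i)\subseteq M_i$. For $i=n$ these are equalities, and Lemma 1 applies.

(b) Imagine that both runs are continued to the end. Since they alternate, $|D_i|$ is the smaller of their two output sizes. The first run has $\mathcal B=\mathcal B_i$. Its output has at most $cmr_i$ members by Lemma 2(a) and Proposition 1. It has at most $dma_i$ members by Lemma 2(c) with $C=C_i$ and Proposition 2.

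(c) The second run has $\mathcal B=\mathcal B_i^*$. Apply Proposition 3, and then sum using $L_i\le L$ and $\sum_i s_i\le m$.

(d) Once $r_1,\dots,r_i$ are known, membership in $M_i$ is checked by evaluating formulae and counting. Thus all the $r_i$ are found with polynomially many NP queries, and each turn takes polynomial time by the discussion at the end of Section 5. Stratum $i$ uses at most $2|D_i|+2$ turns. ∎

Some run is no larger than the expectation, so we also obtain an existence statement.

**Corollary 1** *For consistent $\phi$, every $K_\phi$ has a disjunctive compilation of size at most $(2+4\ln m)mL$. If $\phi$ is in conjunctive normal form and $K$ consists of clauses, adding at most this many clauses to $\phi$, over the original atoms, yields exactly the lexicographical consequences.*

For a single stratum $S$ and a consistent formula $\psi$, Algorithm 1 defines a randomized formula-based revision operator $S\circ_{SR}\psi=\{\psi\}\cup D$. Using this operator in Revision-based Algorithm II of Qi et al. amounts to performing only the first run in each stratum. The proof above applies to that version too, with $|\mathcal B_i|$ in place of $L_i$ in the per-stratum bound. Its disjunctions are then a subset of those of CMR.

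Next we examine how far the bound could be lowered.

**Definition 4** *Let $1\le k<q$ and $b\ge1$. The instance $E(q,k,b)$ has one stratum, consisting of $qb$ atoms divided into $q$ groups of size $b$. Its sure formula is true iff the set of false atoms is a union of $k$ groups or has more than $kb$ elements.*

Here $r_1=kb$, $s_1=(q-k)b$ and $L=\binom qk$. A set is safe iff it meets more than $k$ groups. The sure formula says that either more than $kb$ atoms are false, or exactly $kb$ are false and the atoms within each group agree. It has polynomial size, since every threshold function has a formula of polynomial size (Valiant 1984).

**Lemma 5** *Every disjunctive compilation of $E(q,k,b)$ has at least $s_1L/(k+1)$ members.*

**Proof:** There are $s_1L$ pairs $(B,x)$ in which $B$ is a union of $k$ groups and $x\notin B$. The interpretation that falsifies exactly $B\cup\{x\}$ satisfies the sure formula but is not in $M_1$. So the compilation contains some $T\subseteq B\cup\{x\}$, and $T$ must be safe.

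Hence $T$ meets exactly $k+1$ groups, namely those of $B$ and that of $x$. Its only element in the group of $x$ is $x$. So the pair $(B,x)$ is determined by $T$ and the choice of one of these groups, and each $T$ serves at most $k+1$ pairs. ∎

**Proposition 4** *Let $m$ and $L$ be integers. There is an instance with at most $m$ formulae and at most $L$ preferred subbases for which every disjunctive compilation has size at least*

*(a) $mL/8$, if $2\le L\le m$;*

*(b) $mL/(16(1+\log_2L))$, if $2\le L\le2^{m/2}$.*

**Proof:** If $2k\le q\le m$ and $b=\lfloor m/q\rfloor$, then $E(q,k,b)$ has at most $m$ formulae and $s_1\ge qb/2\ge m/4$. For (a), apply Lemma 5 with $k=1$ and $q=L$.

For (b), let $k$ be greatest with $\binom{2k}k\le L$, and put $q=2k$. Since $2^k\le\binom{2k}k$, we have $1\le k\le\log_2L\le m/2$. Also $L<\binom{2k+2}{k+1}<4\binom{2k}k$. Lemma 5 now gives the bound. ∎

So the bound $(2+4\ln m)mL$ is optimal up to a factor $O(\log m)$ in the first range and $O(\log m\log L)$ in the second. The same instances show how the earlier methods behave.

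**Example 2** Consider $E(q,q-1,b)$ with $q,b\ge2$. The preferred subbases are the $q$ groups. A minimal safe set takes one atom from each group. Every atom lies in a member of $\mathcal B_1$, so $C_1=S_1$. By Propositions 1 and 2,
$$cmr_1=b^q,\qquad dma_1=\binom{qb}{b-1}.$$
For $b=2$, CMR produces $2^q$ disjunctions and DMA produces $2q$. Already for $q=3$ these numbers are $8$ and $6$. Thus CMR is not in general smaller than DMA, which settles the question of Qi et al. The example also shows that the reduced CMR base cannot always be written out in polynomial time, even with an oracle.

**Example 3** Let $h\ge2$. Take $E(h,h-1,2)$ and $E(2,1,h)$ on disjoint atoms, conjoin their sure formulae, and put all atoms into one stratum. Then $m=4h$, $L=2h$, $r_1=3h-2$ and $C_1=S_1$. A set is safe iff at least one of its two parts is safe. Hence
$$cmr_1=2^h+h^2,\qquad dma_1=\binom{4h}{h+1}\ge\Bigl(\frac{4h}{h+1}\Bigr)^{h+1}\ge2^{h+1}.$$
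Both methods produce more than $2^{m/4}$ disjunctions on the same stratum. By Theorem 1, SR produces $O(m^2\log m)$ in expectation.

### 6.2 Case 2: Penalty logic

In penalty logic (Dupin de Saint-Cyr et al. 1994, Pinkas 1995), each formula of a base $S$ has a weight that is paid when the formula is violated. The preferred models are the models of the sure formula with least total penalty. The preferred subbases are the sets $S\setminus V(\omega)$ for these models. Here several light formulae may outweigh a heavy one, so the base cannot in general be treated rank by rank.

**Theorem 2** *Let $\phi$ be consistent. Let $S$ consist of $m\ge1$ formulae with positive integer weights written in binary, and suppose that there are $L$ preferred subbases. A randomized algorithm returns a set $D$ of disjunctions of members of $S$ such that, on every run, the models of $\{\phi\}\cup D$ are exactly the preferred models. It satisfies $\mathbb E|D|\le4m^2L$. With an NP oracle, its running time is at most $1+|D|$ times a fixed polynomial in the length of the input.*

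**Proof:** Find the least penalty $r$ by binary search. Run Algorithm 1 with $\Gamma=Mod(\phi)$ and $M=\{\omega\in\Gamma:c(V(\omega))=r\}$. Then $F=L$, and membership in both sets can be tested in polynomial time. The claims follow from Lemma 2(b), Proposition 3 and the discussion at the end of Section 5. ∎

The size bound does not depend on the magnitude of the weights.

## 7 Conclusions

We have strengthened the equivalence between revision-based weakening and the lexicographical system. For any consistent sure formula, SR gives the same consequences as CMR and DMA and never uses more disjunctions, counted without semantic simplification. Its expected size is $O(mL\log m)$, although both earlier methods can be exponential when $L$ is linear in $m$. The result concerns size and construction time. Inference from the output is still classical propositional inference, and by Proposition 4 an exponential $L$ can force every disjunctive compilation to be exponential.

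We leave three questions open. The first is whether the logarithmic gap between Theorem 1 and Proposition 4 can be closed. The second is whether a deterministic algorithm with an NP oracle can achieve the same size and time bounds. The third is whether the bound for penalty logic can be lowered to $O(mL\log m)$.

## References

Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2.

Benferhat, S.; Cayrol, C.; Dubois, D.; Lang, J.; and Prade, H. 1993. Inconsistency management and prioritized syntax-based entailment. In *Proc. IJCAI'93*.

Benferhat, S.; Kaci, S.; Le Berre, D.; and Williams, M.-A. 2004. Weakening conflicting information for iterated revision and knowledge integration. *Artificial Intelligence* 153.

Cayrol, C.; Lagasquie-Schiex, M.-C.; and Schiex, T. 1998. Nonmonotonic reasoning: from complexity to algorithms. *Annals of Mathematics and Artificial Intelligence* 22.

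Darwiche, A., and Marquis, P. 2004. Compiling propositional weighted bases. *Artificial Intelligence* 157.

Dupin de Saint-Cyr, F.; Lang, J.; and Schiex, T. 1994. Penalty logic and its link with Dempster-Shafer theory. In *Proc. UAI'94*.

Lehmann, D. 1995. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence* 15.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13.

Lubell, D. 1966. A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1.

Nebel, B. 1998. How hard is it to revise a belief base? In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, Vol. 3. Kluwer.

Pinkas, G. 1995. Reasoning, nonmonotonicity and learning in connectionist networks that capture propositional knowledge. *Artificial Intelligence* 77.

Qi, G.; Liu, W.; and Bell, D. A. 2005. A revision-based approach to resolving conflicting information. In *Proc. UAI'05*. arXiv:1207.1397.

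Valiant, L. G. 1984. Short monotone formulae for the majority function. *Journal of Algorithms* 5.

Yahi, S., and Benferhat, S. 2009. Compiling the lexicographic inference using Boolean cardinality constraints. In *Advances in Artificial Intelligence*. Springer.
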